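\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathcal{E}}

\title{The Multivariate Kyle estimator:\\ Sharp sample size and self-cleaning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data is needed to calibrate the cross-impact matrix of the multivariate Kyle model, so that the cost of every portfolio is predicted with a small relative error $\epsilon$. The data are $T$ independent Gaussian observations of returns and order flows on $n$ assets, at a fixed signal-to-noise ratio. For every liquidity spectrum we find the optimal error up to a constant factor, whenever it is small. The lower bound holds for all estimators, and it is attained by the Kyle estimator built from raw sample covariances. In particular $n+O((r+\log(1/\epsilon))/\epsilon^2)$ observations suffice, where $r$ is the largest number of modes of comparable liquidity. When liquidities decay geometrically, $n$ plus a constant number of observations are thus enough, although neither covariance matrix can then be estimated in the same sense. We also prove that, for every $T\ge n$, no basis-independent cleaning of the two covariances lowers the expected error.
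\end{abstract}

\tableofcontents

\section{Introduction}

Trading one asset moves the prices of the others. In a linear description this \emph{cross-impact} is encoded in an $n\times n$ matrix $\Lambda$, and executing a portfolio $x$ costs $x^\top\Lambda x$. The matrix must be symmetric to exclude price manipulation, and it must not assign a negative cost to any portfolio \cite{AKS,SL}. Measuring it is difficult. There are of order $n^2$ coefficients, direct regression produces negative eigenvalues \cite{BMEB}, and an optimiser will seek out the portfolios whose cost has been most underestimated. A useful estimate therefore has to be accurate for all portfolios at once.

Garc\'ia del Molino, Mastromatteo, Benzaquen and Bouchaud \cite{GMBB} proposed to use equilibrium theory as a prior. In the multi-asset version \cite{CK} of Kyle's model \cite{Kyle}, $\Lambda$ is proportional to the symmetric positive definite (SPD) solution $K$ of $K\Omega K=\Sigma$, where $\Sigma$ and $\Omega$ are the covariances of returns and of order flows. Inserting estimates of these two matrices gives the \emph{Kyle estimator}. It was later singled out by a list of axioms and tested on three asset classes in \cite{TMB}. These works leave open the statistical questions behind the proposal. How many observations does the estimator need? Can another one do better? Should the two covariances first be cleaned, as is customary for large matrices \cite{LP,BBP}?

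The closest quantitative results come from optimal transport, since $K$ is the Monge map between two Gaussian laws. Flamary, Lounici and Ferrari \cite{FLF} bound the average displacement error of the plug-in map when the eigenvalues of both covariances lie between fixed constants (see also the survey \cite{BMW}). This excludes the illiquid and strongly correlated instruments which make cross-impact interesting. Bounds in relative norm that are free of condition numbers were obtained for a different problem, the matrix normal model, in \cite{FORW}. In our problem, the monotonicity of the matrix geometric mean \cite{Ando} transfers the relative errors of the covariances to $K$, so that order $n/\epsilon^2$ observations suffice. As this is also what each covariance requires, one might expect it to be the answer.

We show that it is not in general. The sampling biases of the two covariances cancel in $K$, mode by mode. With $d_1\ge\dots\ge d_n$ the liquidities of the modes, the error that remains is of order
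\[
\max_{k\le n}\sqrt{\frac{r_k+\log(n-k+1)}{T-k+1}}\,,\qquad r_k=\frac{d_k+\dots+d_n}{d_k}\,,
\]
provided this is small and the observations are independent and Gaussian. At a fixed signal-to-noise ratio, no estimator improves on this by more than a constant factor over the markets with the given $d_k$. The result holds in the regime $T-n\ll n$ as well, where the sample covariances are nearly singular.

Section~\ref{sec:problem} sets up the calibration problem. Section~\ref{sec:main} contains the two main theorems, on the sample size and on cleaning, and section~\ref{sec:interp} explains the mechanism. Section~\ref{sec:impl} treats regression, the case $T<n$ and fat tails. The longer proofs are in the appendices.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius product and $\preceq$ for the order of quadratic forms. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

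\section{The calibration problem}\label{sec:problem}

\subsection{The model}

For SPD matrices $\Sigma,\Omega$, the unique SPD solution of $K\Omega K=\Sigma$ is
\[
K=\K(\Sigma,\Omega):=\Omega^{-1/2}\big(\Omega^{1/2}\Sigma\,\Omega^{1/2}\big)^{1/2}\Omega^{-1/2}.
\]

\begin{definition}[Kyle market]
A \emph{Kyle market} is a centred, jointly Gaussian pair $(\Delta p,y)$ of returns and order flows in $\mathbb R^n$, with SPD covariances $\Sigma$ and $\Omega$, such that
\[
\E[\Delta p\,|\,y]=\Lambda y,\qquad \Lambda=\rho\,\K(\Sigma,\Omega),\qquad 0<\rho<1 .
\]
The data are $T$ independent copies of the pair, stored as the columns of two $n\times T$ matrices $P$ and $Y$.
\end{definition}

The number $\rho^2$ is the fraction of return variance explained by trading. The linear equilibrium of \cite{GMBB} is the case $\rho^2=1/2$, with $y$ the total order flow and $\Delta p$ the price change over the whole period, including the revelation of the fundamental value. As in that paper we leave the prefactor free.

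Our upper bounds need less. We call $(P,Y)$ a \emph{Gaussian sample} if the columns of $P$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and those of $Y$ are i.i.d.\ $\mathcal N(0,\Omega)$. The dependence between $P$ and $Y$ is then arbitrary, and may involve lags.

\subsection{Observables}

\paragraph{Estimators.} Put $\hat\Sigma=PP^\top/T$, $\hat\Omega=YY^\top/T$ and $\hat R=PY^\top/T$. For $T\ge n$ the Kyle estimator is $\rho\hat K$, where
\[
\hat K=\K(\hat\Sigma,\hat\Omega).
\]
We treat the scalar $\rho$ as known until Remark~\ref{rem:rho}.

\paragraph{Liquidity spectrum.} Repackaging the assets by a matrix $g\in GL(n)$ changes the data into
\[
g\cdot(P,Y)=(gP,\;g^{-\top}Y).
\]
It changes $K$ and $\hat K$ into $gKg^\top$ and $g\hat Kg^\top$. Diagonalise $K^{-1/2}\Sigma K^{-1/2}=K^{1/2}\Omega K^{1/2}=ODO^\top$ and set $V=K^{1/2}O$. Then
\begin{equation}\label{eq:balance}
\Sigma=VDV^\top,\qquad \Omega=V^{-\top}DV^{-1},\qquad K=VV^\top,
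\end{equation}
where $D=\diag(d_1\ge\dots\ge d_n)$. The $d_k^2$ are the eigenvalues of $\Sigma\Omega$, so they are unaffected by repackaging. We call $d$ the \emph{liquidity spectrum}: $d_k$ is the amount of risk traded on mode $k$.

Repackaging by $V^{-1}$ leads to the \emph{balanced basis}, a construction familiar in control theory \cite{Moore}. There
\begin{equation}\label{eq:latent}
K=I,\qquad P=D^{1/2}a,\qquad Y=D^{1/2}b,
\end{equation}
with $a,b$ standard Gaussian $n\times T$ matrices. In a Kyle market the pairs of corresponding entries of $a$ and $b$ are independent, each with correlation $\rho$.

\paragraph{Error.} We compare two SPD matrices by the worst relative error on the cost of a portfolio,
\[
\delta(A,B)=\sup_{x\ne0}\Big|\log\frac{x^\top Ax}{x^\top Bx}\Big| .
\]
This is Thompson's metric, which is invariant under congruence and inversion. If $\delta(\Xi,\Lambda)\le\epsilon$, then minimising the cost predicted by $\Xi$ over any set of portfolios achieves the true minimum within a factor $e^{2\epsilon}$.

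\section{Optimal calibration}\label{sec:main}

\subsection{Sample size}

\begin{definition}[Resolution]
Let $t_k=T-k+1$ and $r_k=\sum_{j\ge k}d_j/d_k$. The \emph{resolution} of a sample of size $T\ge n$ is
\[
\err_T=\max_{1\le k\le n}\sqrt{\frac{r_k+\log(n-k+1)}{t_k}}\,.
\]
For $T<n$ we set $\err_T=\infty$.
\end{definition}

The $r_k$ are the effective ranks of the tails of the spectrum, which also occur in overparametrised regression \cite{BLLT}. Up to a constant factor, $r=\max_kr_k$ is the largest number of modes whose liquidities lie within a factor two of each other.

\begin{theorem}[Sharp error of calibration]\label{th:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $s\ge1$ and $T\ge n$, and suppose that $\eta:=\err_T+\sqrt{s/t_n}\le c$. For any Gaussian sample, with probability at least $1-2e^{-s}$,
\[
\delta(\hat K,K)\le C\eta .
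\]
\item[(ii)] Fix any $n$, $T$, spectrum $d$ and $\rho\in(0,1)$. Let $\Xi(P,Y)$ be any measurable SPD-valued estimator, possibly depending on $d$ and $\rho$. There is a Kyle market with these parameters in which, with probability at least $1/2$,
\[
\delta(\Xi,\Lambda)\ge c\sqrt{1-\rho^2}\,\min(\err_T,1).
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Apps.~\ref{app:upper} and~\ref{app:lower}. Since $\err_T^2\ge1/t_n$, we have $\eta\le(1+\sqrt s)\err_T$. The bounds therefore match at any fixed confidence level when $\rho$ stays away from $1$, and in particular at the equilibrium value. The lower bound allows the estimator to use the response $\hat R$ and to know the spectrum, while $\hat K$ does neither.

The condition $\err_T\le\epsilon<1$ is equivalent to
\[
T\ge\max_k\Big[k-1+\frac{r_k+\log(n-k+1)}{\epsilon^2}\Big].
\]
Because $\log j\le\log\epsilon^{-2}+\epsilon^2j$, it holds as soon as
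\begin{equation}\label{eq:additive}
T\ \ge\ n+\frac{r+\log\epsilon^{-2}}{\epsilon^2}\,.
\end{equation}
Each asset costs one observation. The factor $1/\epsilon^2$ multiplies only the number of modes of comparable liquidity, together with a logarithm.

\begin{example}[Homogeneous liquidity]
If all $d_k$ are equal, then $n/T\le\err_T^2\le2n/T$ and order $n/\epsilon^2$ observations are necessary. The same order is needed for a fixed power law $d_k=k^{-\gamma}$, since $r_{\lceil n/2\rceil}$ is then of order $n$.
\end{example}

\begin{example}[Hierarchical liquidity]\label{ex:hier}
Suppose that $d_{k+m}\le d_k/2$ for all $k$, as an idealisation of a family of contracts whose successive spreads carry less and less risk. Then $r\le2m$, and the excess $T-n$ in \eqref{eq:additive} does not depend on $n$. For fixed $m$, the Kyle estimator is consistent for all portfolios as soon as $T-n\to\infty$, however slowly. If $n/T\to q<1$, it is consistent as soon as $m/n\to0$.
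\end{example}

The gain does require heterogeneity: with $\kappa=d_1/d_n$, the pigeonhole principle gives $r\ge n/(4+2\log_2\kappa)$.

\begin{remark}[The prefactor]\label{rem:rho}
In a Kyle market one can estimate $\rho$ by $\tr\hat R/\tr(\hat K\hat\Omega)$. This is the fitted prefactor of \cite{GMBB} with weight matrix $\hat K^{-1}$. By \eqref{eq:latent}, $\tr\hat R$ and $\tr(K\hat\Omega)$ have means $\rho\,\tr D$ and $\tr D$, and standard deviations at most $\sqrt{2/T}\,\tr D$. Replacing $K$ by $\hat K$ changes the second trace by a factor of at most $e^{\delta(\hat K,K)}$. As $\err_T\ge T^{-1/2}$, the order of the error is unchanged for fixed $\rho$.
\end{remark}

\subsection{Cleaning}

Theorem~\ref{th:main} leaves room for cleaning to improve the constants, or to help when $\err_T$ is not small. The next result is exact and covers both situations.

Call a measurable SPD-valued function $\Xi(S,W)$ of two covariances \emph{basis-independent} if
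\[
\Xi(gSg^\top,g^{-\top}Wg^{-1})=g\,\Xi(S,W)\,g^\top\qquad\text{for all }g\in GL(n).
\]
This combines the split and rotation invariances of \cite{TMB}. Call $\ell(A,B)$ a \emph{symmetric loss} if it is a nonnegative, convex, even and permutation-invariant function of the vector $\log\lambda(B^{-1}A)$ of log-eigenvalues. Examples are $\delta$, the squared Riemannian distance, and $\tr(B^{-1}A+A^{-1}B)-2n$.

\begin{theorem}[The raw estimator cannot be cleaned]\label{th:clean}
In every Kyle market, for all $T\ge n$, all basis-independent $\Xi$ and all symmetric losses,
\[
\E\,\ell(\hat K,K)\le\E\,\ell\big(\Xi(\hat\Sigma,\hat\Omega),K\big).
\]
\end{theorem}

\begin{proof}
Work in the balanced basis and write $\ell(A)$ for $\ell(A,I)$. Apply \eqref{eq:balance} to the sample, so that $\hat\Sigma=VD'V^\top$, $\hat\Omega=V^{-\top}D'V^{-1}$ and $\hat K=VV^\top$. The matrix $\Xi(D',D')$ commutes with all diagonal sign matrices. It therefore equals $e^X$ with $X$ diagonal (compare \cite[Prop.~3.2]{TMB}), and
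\[
\Xi(\hat\Sigma,\hat\Omega)=Ve^XV^\top,\qquad \Xi(\hat\Omega,\hat\Sigma)^{-1}=Ve^{-X}V^\top .
\]
By \eqref{eq:latent}, the pairs $(\hat\Sigma,\hat\Omega)$ and $(\hat\Omega,\hat\Sigma)$ have the same law. Since $\ell(A^{-1})=\ell(A)$, the two matrices $Ve^{\pm X}V^\top$ have the same expected loss.

Now $\hat K=(Ve^{X/2})(Ve^{-X/2})^\top$. Horn's inequality for the singular values of a product \cite[Thm.~3.3.4]{HJ} says that $\log\lambda(\hat K)$ is majorised by the average of the two decreasingly ordered vectors $\log\lambda(Ve^{\pm X}V^\top)$. Convex permutation-invariant functions respect majorisation, so
\[
\ell(\hat K)\le\tfrac12\ell(Ve^XV^\top)+\tfrac12\ell(Ve^{-X}V^\top).
\]
Taking expectations ends the proof.
\end{proof}

A single sample covariance is improved by modifying its eigenvalues \cite{LP,BBP}. Here no modification of the sample modes helps, even one tuned to the true spectrum. Recipes that use $\hat R$ or a preferred basis are outside Theorem~\ref{th:clean}, but they remain subject to Theorem~\ref{th:main}(ii).

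\section{Interpretation}\label{sec:interp}

\subsection{Whitening in order of liquidity}

An example in \cite{GMBB} shows that a liquid asset is priced from its own order flow, while an illiquid one is priced relative to the liquid one. This triangular structure is related to the convergence of Brenier's map to Knothe's map under increasingly anisotropic costs \cite{CGS}. It suggests orthogonalising the data in order of decreasing liquidity.

After regression on the $k-1$ more liquid modes, mode $k$ retains $t_k=T-k+1$ degrees of freedom. In the balanced basis this gives
\begin{equation}\label{eq:factor}
PP^\top=M_1\bar DM_1^\top,\qquad YY^\top=M_2\bar DM_2^\top,\qquad \bar D=\diag(\bar d_k),\quad \bar d_k=d_kt_k,
\end{equation}
where $M_1$ and $M_2$ are lower triangular. Their $(j,k)$ entries deviate from those of the identity by about $\sqrt{d_j/(d_kt_k)}$. Only about $r_k$ entries of column $k$ matter, which explains the form of $\err_T$.

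It does not follow that $PP^\top$ and $YY^\top$ are close to $\bar D$ in the metric $\delta$, and in general they are not. The point of Lemma~\ref{lem:stab} below is that $\K$ is stable under these particular perturbations, whatever the condition number of $\bar D$.

\subsection{Self-cleaning}

The matrix $\bar D/T$ underestimates the liquidity of mode $k$ by the factor $t_k/T$. This factor is of order $1/n$ for the last modes when $T-n$ is bounded. It is the same for prices and for volumes, and it disappears because $\K(\bar D,\bar D)=I$. Removing the noise from only one of the two matrices breaks this cancellation.

\begin{proposition}[One-sided cleaning]
For a Gaussian sample with $T\ge n$, using the true order flow covariance gives
\[
\E\,\delta\big(\K(\hat\Sigma,\Omega),K\big)\ge\frac{n-1}{4T}\,.
\]
\end{proposition}

\begin{proof}
In the balanced basis the distance is at least
\[
-\frac1n\log\det\K(\hat\Sigma,D)=-\frac1{2n}\log\det(aa^\top/T).
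\]
The determinant of $aa^\top$ is a product of $\chi^2$ variables with $t_1,\dots,t_n$ degrees of freedom. By Jensen's inequality the expectation is at least $-\frac1{2n}\sum_k\log(t_k/T)\ge\frac1{2n}\sum_k(k-1)/T$.
\end{proof}

In Example~\ref{ex:hier} with $m$ fixed and $T=2n$, two noisy covariances thus give an error that tends to zero in probability. Replacing one of them by its exact value leaves an expected error of at least about $1/8$.

\section{Implications}\label{sec:impl}

\subsection{Comparison with regression}

The unconstrained maximum likelihood estimator is $\hat\Lambda_{\rm MLE}=\hat R\hat\Omega^{-1}$. Heterogeneous liquidity helps the Kyle estimator, but it harms this one.

\begin{proposition}[Regression predicts negative costs]
Consider a sequence of Kyle markets with fixed $\rho$, $T\ge n$ and $(T-n+1)/\kappa\to0$, where $\kappa=d_1/d_n$. With probability tending to one, there is a portfolio $x$ such that $x^\top\hat\Lambda_{\rm MLE}\,x<0$.
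\end{proposition}

\begin{proof}
The statement is invariant under repackaging. In the balanced basis write $a=\rho b+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ standard Gaussian and independent of $b$. Then
\[
\hat\Lambda_{\rm MLE}=\rho I+\sqrt{1-\rho^2}\,D^{1/2}XD^{-1/2},\qquad X=\zeta b^\top(bb^\top)^{-1}.
\]
Each $\sqrt{t_n}\,X_{ij}$ has a Student law with $t_n$ degrees of freedom. These laws are tight and have uniformly bounded densities. If the two portfolios $e_1\pm e_n$ have nonnegative predicted cost, then
\[
\sqrt\kappa\,|X_{1n}|\le\frac{2\rho}{\sqrt{1-\rho^2}}+|X_{11}|+|X_{nn}|+|X_{n1}| .
\]
The left side diverges in probability, while the right side is tight.
\end{proof}

For $d_k=2^{-k}$, regression therefore needs order $2^n$ observations just to avoid negative costs. The Kyle estimator reaches any fixed accuracy with $n+O(1)$.

\subsection{More assets than observations}

When $T<n$, Theorem~\ref{th:main}(ii) rules out high accuracy on all portfolios. One can still price the liquid ones with the regularised estimator
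\[
\hat K_\theta=\hat\Sigma^{1/2}\big(\hat\Sigma^{1/2}\hat\Omega\hat\Sigma^{1/2}+\theta^2I\big)^{-1/2}\hat\Sigma^{1/2}.
\]

\begin{proposition}[Liquid portfolios]\label{prop:ridge}
Consider a Gaussian sample with any $n$ and $T$. Let $1\le k<n$, $k\le T/2$ and $s\ge1$, and suppose that
\[
\eta:=\sqrt{\big(\max\nolimits_{j\le k}r_j+\log k+s\big)/T}\le c,\qquad \theta\ge d_k/\eta .
\]
With probability at least $1-Ce^{-s}$,
\[
(1-C\eta)K-C\theta\,\Omega^{-1}\ \preceq\ \hat K_\theta\ \preceq\ (1+C\eta)K .
\]
\end{proposition}

The proof is in App.~\ref{app:ridge}. Every portfolio made of modes with $d_j\ge\theta/\eta$ is thus priced with relative error $O(\eta)$. In Example~\ref{ex:hier} with fixed $m$, the threshold can be exponentially small in $T$, whatever the number of assets.

\subsection{Fat tails}

Volatility and trading activity fluctuate in time. Suppose that each column of $P$ and each column of $Y$ is multiplied by its own nonzero random scalar before being observed, with no assumption on these scalars. Tyler's estimators of scatter \cite{Tyler}, which we denote by $\hat\Sigma_{\rm Ty}$ and $\hat\Omega_{\rm Ty}$, are unaffected by this operation. They also inherit the cancellation.

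\begin{proposition}[Arbitrary volatility and activity]
Consider a sequence of Gaussian samples rescaled in this way, with $n\to\infty$, $n/T\to q\in(0,1)$ and $r/T\to0$. There is a constant $C_q$ such that, with probability tending to one,
\[
\inf_{\lambda>0}\delta\big(\lambda\,\K(\hat\Sigma_{\rm Ty},\hat\Omega_{\rm Ty}),K\big)\le C_q\sqrt{(r+\log T)/T}\,.
\]
\end{proposition}

\begin{proof}
Zhang, Cheng and Singer \cite[Thm.~2.3]{ZCS} prove the following for standard Gaussian data in this regime. For small $u$, Tyler's estimator normalised to trace $n$ is within $u$ of the sample covariance in operator norm, with probability at least $1-C_qTe^{-c_qu^2T}$. The smallest eigenvalue of that sample covariance tends to $(1-\sqrt q)^2$. By affine equivariance, suitable multiples of $\hat\Sigma_{\rm Ty}$ and $\hat\Omega_{\rm Ty}$ are therefore within $\delta$-distance $C_q\sqrt{\log T/T}$ of the covariances of the unscaled sample.

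Using \eqref{eq:balance} one checks that $\K(S,W)=\frac2\pi\int_0^\infty(W+z^2S^{-1})^{-1}dz$. So $\K$ increases with $S$ and decreases with $W$, and by homogeneity
\[
\delta\big(\K(S,W),\K(S',W')\big)\le\tfrac12\delta(S,S')+\tfrac12\delta(W,W').
\]
Theorem~\ref{th:main}(i) with $s=\log T$ gives the result.
\end{proof}

\section{Conclusion}

The Kyle estimator was proposed in \cite{GMBB} as a way of regularising cross-impact regressions. For independent Gaussian data generated by the model, we have identified what this prior achieves. The attainable accuracy is set by the liquidity spectrum, the raw estimator reaches it up to a constant, and basis-independent cleaning of the covariances cannot improve on it. When liquidity is spread over many scales, the impact matrix can be learned from far fewer observations than the covariances that define it.

Some questions remain. Our two bounds do not match as $\rho\to1$, and we do not claim that Proposition~\ref{prop:ridge} is optimal. More importantly for applications, real order flow has long memory while returns do not. The two series then have different effective sample sizes, and the mechanism of section~\ref{sec:interp} suggests working with order flow innovations. We have not analysed the cost of estimating the filter that this requires.

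\appendix

\section{Accuracy of the Kyle estimator}\label{app:upper}

Theorem~\ref{th:main}(i) follows from a deterministic stability lemma and an estimate on triangular factors. We use three standard facts.
\begin{enumerate}
\item[(F1)] (Bartlett decomposition \cite[Ch.~3]{GN}.) Gram--Schmidt orthogonalisation of a standard Gaussian $n\times T$ matrix, $T\ge n$, gives $a=LQ$ with $QQ^\top=I$. The matrix $L$ is lower triangular with independent entries, $L_{kk}\sim\chi_{t_k}$ and $L_{jk}\sim\mathcal N(0,1)$ for $j>k$.
\item[(F2)] \cite[Thm.~4.4.5]{Ver} An $m\times m'$ matrix with independent centred entries of bounded sub-Gaussian norm has norm at most $C(\sqrt m+\sqrt{m'}+\sqrt u)$ with probability at least $1-2e^{-u}$.
\item[(F3)] \cite[Sec.~10]{HMT}, \cite[Sec.~7.3]{Ver} If $\Gamma$ is standard Gaussian, then $\E\|A\Gamma B\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$. This norm exceeds its mean by $\|A\|\|B\|\sqrt{2u}$ with probability at most $e^{-u}$. If $\Gamma$ is $k\times T$ with $k\le T$, its least singular value is below $\sqrt T-\sqrt k-\sqrt{2u}$ with probability at most $e^{-u}$.
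\end{enumerate}

\subsection{Stability of the impact matrix}

Given a partition of $\{1,\dots,n\}$ into blocks, put
\[
\|F\|_*=\max\Big(\max_\alpha\sum_\beta\|F_{\alpha\beta}\|,\ \max_\beta\sum_\alpha\|F_{\alpha\beta}\|\Big).
\]
This norm is submultiplicative and invariant under transposition. By Schur's test it dominates the operator norm.

\begin{lemma}\label{lem:stab}
Let $\bar D$ be a positive diagonal matrix whose entries vary by a factor of at most $4$ in each block. If $\|M_i-I\|_*\le\eta\le c$ for $i=1,2$, then
\[
\big\|\K(M_1\bar DM_1^\top,M_2\bar DM_2^\top)-I\big\|\le C\eta .
\]
\end{lemma}

\begin{proof}
For an antisymmetric matrix $A$ define
\[
S=S(A)=\int_0^\infty\bar De^{-u\bar D}Ae^{-u\bar D}\,du,\qquad\text{that is,}\quad S_{ij}=\frac{\bar d_i}{\bar d_i+\bar d_j}A_{ij}.
\]
The integral gives $\|S_{\alpha\beta}\|\le4\|A_{\alpha\beta}\|$, hence $\|S\|_*\le4\|A\|_*$. The entrywise formula gives $S-S^\top=A$ and $S\bar D+\bar DS^\top=0$. The latter implies $e^S\bar De^{S^\top}=\bar D$.

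Let $G=M_2^\top M_1$, so that $\|G-I\|_*\le3\eta$. Write
\[
B=Ge^S=I+S+R(A),\qquad R(A)=(G-I)e^S+(e^S-I-S).
\]
The matrix $B$ is symmetric exactly when $A=R(A)^\top-R(A)$. For small $\eta$, on the ball $\|A\|_*\le12\eta$ we have $\|R(A)\|_*\le6\eta$, and $R$ has Lipschitz constant at most $C\eta$. The contraction principle gives a solution in this ball.

For this solution $B$ is symmetric and $\|B-I\|\le C\eta$, so $B$ is SPD. Moreover $B\bar DB=B\bar DB^\top=G\bar DG^\top$. The SPD matrix $X=M_2^{-\top}BM_2^{-1}$ thus satisfies $X(M_2\bar DM_2^\top)X=M_1\bar DM_1^\top$. It is the required value of $\K$, and $\|X-I\|\le C\eta$.
\end{proof}

\subsection{Triangular factors}

The \emph{octave} $\alpha\in\mathbb Z$ is the set $\{k:2^{-\alpha-1}<d_k\le2^{-\alpha}\}$. We use the nonempty octaves as blocks. If octave $\alpha$ has size $m_\alpha$ and first index $k_\alpha$, then
\begin{equation}\label{eq:size}
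m_\alpha\le2r_{k_\alpha}\le2\err_T^2\,t_{k_\alpha}.
\end{equation}
When $\err_T\le1/2$, it follows that within an octave $t_k$ varies by a factor of at most $2$, and $\bar d_k=d_kt_k$ by a factor of at most $4$.

\begin{lemma}\label{lem:tri}
Let $a=LQ$ be as in (F1) and let $M=D^{1/2}L\bar D^{-1/2}$. Under the assumptions of Theorem~\ref{th:main}(i), with probability at least $1-e^{-s}$,
\[
\|(M-I)_{\alpha\beta}\|\le C\eta\,2^{-(\alpha-\beta)/3}\qquad\text{for all }\alpha\ge\beta .
\]
The blocks with $\alpha<\beta$ vanish.
\end{lemma}

\begin{proof}
Put $L^\circ=L-\diag(\sqrt{t_k})$, so that $M-I=D^{1/2}L^\circ\bar D^{-1/2}$ and
\[
\|(M-I)_{\alpha\beta}\|\le2\cdot2^{-(\alpha-\beta)/2}\,\|L^\circ_{\alpha\beta}\|/\sqrt{t_{k_\beta}}\,.
\]
The diagonal entries of $L^\circ$ have means in $[-1,0]$. They have bounded sub-Gaussian norm by Gaussian concentration. Apply (F2) to the centred block $(\alpha,\beta)$ with
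\[
u=s+2+2\log(n-k_\beta+1)+\alpha-\beta .
\]
The failure probabilities sum to at most $2e^{-s-2}\,\frac{\pi^2}{6}\,(1-e^{-1})^{-1}<e^{-s}$.

By \eqref{eq:size} and $t_{k_\alpha}\le t_{k_\beta}$, both $m_\alpha$ and $m_\beta$ are at most $2\eta^2t_{k_\beta}$. The definition of $\eta$ gives $u\le C(1+\alpha-\beta)\eta^2t_{k_\beta}$. Hence $\|L^\circ_{\alpha\beta}\|\le C\eta\sqrt{(1+\alpha-\beta)t_{k_\beta}}$, which proves the claim.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}(i).} Work in the balanced basis and apply Lemma~\ref{lem:tri} separately to $a=L_1Q_1$ and $b=L_2Q_2$. This gives
\begin{equation}\label{eq:PY}
P=M_1\bar D^{1/2}Q_1,\qquad Y=M_2\bar D^{1/2}Q_2,
\end{equation}
with $\|M_i-I\|_*\le C\eta$ outside an event of probability $2e^{-s}$. In particular \eqref{eq:factor} holds. Since $\hat K=\K(PP^\top,YY^\top)$, Lemma~\ref{lem:stab} applies. \qed

\section{The lower bound}\label{app:lower}

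The denominator $t_k$ in $\err_T$ comes from not knowing the more liquid modes, so the argument has to exploit these nuisance parameters. A reduction to equivariant estimators is not available either: the Hunt--Stein theorem does not apply to $GL(n)$, which is not amenable \cite{BM}.

We draw the market from a prior on $GL(n)$. We then construct many transformations which leave the observed data unchanged, move the impact matrix in different directions and cost little in probability. A packing argument in the spirit of Fano's lemma concludes.

\subsection{Reduction and test directions}

We may assume that $\err:=\err_T\le\err_0$, for a small absolute constant $\err_0$. Otherwise let $T'>T$ be the first sample size with $\err_{T'}\le\err_0$. Then $T'>n$ and $\err_{T'}^2\ge\err_{T'-1}^2/2>\err_0^2/2$. An estimator for $T$ observations is also one for $T'$, so the result for $T'$ implies the result for $T$.

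Fix an index $k$ attaining the maximum in $\err$, and put $t=t_k$. There is a set $\mathcal W$ of $N$ unit vectors, each supported on indices $\ge k$ of a single octave, such that
\begin{equation}\label{eq:packing}
|w^\top w'|\le\tfrac12\quad(w\ne w'),\qquad \err^2t\le C(1+\log N).
\end{equation}
Indeed, if $\log(n-k+1)\ge r_k$, take $e_k,\dots,e_n$. Otherwise note that some octave has $m\ge r_k/4$ indices $\ge k$. By Hoeffding's inequality, $\lfloor e^{m/16}\rfloor$ normalised random sign vectors on these indices work with positive probability.

Let $J$ be a large absolute integer and $c_1\le1/J$ a small constant, both fixed at the end. No constant $C$ below depends on them. Put
\[
\epsilon=c_1\sqrt{1-\rho^2}\,\err,\qquad \mathcal H=\{\sigma ww^\top:\ w\in\mathcal W,\ \sigma=\epsilon,2\epsilon,\dots,J\epsilon\}.
\]
These $JN$ matrices have norm at most $\err$ and mutual distances at least $\epsilon/2$.

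We also need weights that discount the modes more liquid than $k$. Let $\alpha_0$ be the octave of $k$, and let $I_l$ be the union of the octaves $\alpha\ge\alpha_0-l$. Here $l=0,\dots,l_*$, with $I_{l_*}=\{1,\dots,n\}$, and $I_{-1}=\emptyset$. By \eqref{eq:size}, $t_{k_\alpha}-m_\alpha\ge2^{-1/8}t_{k_\alpha}$. Crossing an octave therefore changes $t_j$ by a factor of at most $2^{1/8}$, and
\begin{equation}\label{eq:growth}
n_l:=|I_l|\le\max_{j\in I_l}t_j\le2^{(l+1)/8}\,t .
\end{equation}
Let $\Theta$ be diagonal with $\Theta_{jj}=2^{-l/4}$ on $I_l\setminus I_{l-1}$. Then $\|\Theta\|\le1$ and $\|\Theta\|_F^2\le Ct$. For $j\notin I_0$ we have $\Theta_{jj}^{-2}\le2d_j/d_k\le2\bar d_j/\bar d_k$. So every vector $x$ satisfies
\begin{equation}\label{eq:weight}
|\Theta^{-1}x|^2\le|\Theta x|^2+2\min\Big(\frac{x^\top Dx}{d_k},\frac{x^\top\bar Dx}{\bar d_k}\Big).
\end{equation}

\subsection{Volume-preserving moves}

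For almost every $Z=(P,Y)$, the $T\times T$ matrix $P^\top Y$ has $n$ distinct nonzero singular values. Write $P^\top Y=U_1\hat DU_2^\top$, where $\hat D=\diag(\hat d_1>\dots>\hat d_n)$ and the $T\times n$ matrices $U_i$ have orthonormal columns. Fix the signs by making the first nonzero entry of each column of $U_1$ positive. Define $V=V(Z)=PU_1\hat D^{-1/2}$. Then
\[
P=V\hat D^{1/2}U_1^\top,\qquad Y=V^{-\top}\hat D^{1/2}U_2^\top,\qquad \hat K=VV^\top .
\]
As $P^\top Y$ is invariant under repackaging, $V(g\cdot Z)=gV(Z)$. For a matrix $H$ set
\[
\Phi_H(Z)=\big(V(Z)e^{-H}V(Z)^{-1}\big)\cdot Z .
\]
We have $V(\Phi_HZ)=V(Z)e^{-H}$, so $\Phi_H$ is a bijection with inverse $\Phi_{-H}$.

The map $\Phi_H$ preserves Lebesgue measure. To see this, let $dg$ be the Haar measure of the unimodular group $GL(n)$, and let $\psi$ be a probability density for it. Each map $Z\mapsto g\cdot Z$ has Jacobian one. Fubini's theorem then gives, for $f\ge0$,
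\[
\int f(Z)\,dZ=\int\psi(V(Z))\Big(\int f(g\cdot Z)\,dg\Big)dZ .
\]
Since $\Phi_H(g\cdot Z)=(gVe^{-H}V^{-1})\cdot Z$, replacing $f$ by $f\circ\Phi_H$ does not change the inner integral.

\subsection{Cost of a move for the sample}

From now on $Z$ has the balanced law \eqref{eq:latent}. Its density is $e^{-\Psi}$, where
\[
\Psi(Z)=\frac{\|a\|_F^2+\|b\|_F^2-2\rho\langle a,b\rangle}{2(1-\rho^2)}+\text{const}.
\]
Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:tri} with $s=7$ holds for $a$ and for $b$, and that
\begin{equation}\label{eq:good}
\|\Theta aQ_i^\top\Theta\|+\|\Theta bQ_i^\top\Theta\|\le C\sqrt t\qquad(i=1,2).
\end{equation}

For $C$ large enough, $\Prob(\mathcal G)\ge0.99$. Indeed $aQ_1^\top=L_1$ and $bQ_1^\top=\rho L_1+\sqrt{1-\rho^2}\,\Gamma$, with $\Gamma$ standard Gaussian. By (F3), $\E\|\Theta\Gamma\Theta\|\le C\sqrt t$. The strictly lower part of $L_1$ is a conditional expectation of a standard Gaussian matrix, so it obeys the same bound by Jensen's inequality. On the event of Lemma~\ref{lem:tri}, the diagonal part satisfies $\Theta_{jj}^2(L_1)_{jj}\le2\Theta_{jj}^2\sqrt{t_j}\le C\sqrt t$ by \eqref{eq:growth}. The case $i=2$ is symmetric, and Markov's inequality concludes.

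On $\mathcal G$ we have $\eta\le4\err$. By App.~\ref{app:upper}, all singular values of $M_1$, $M_2$ and $V$ are $1+O(\err)$. Since $V\hat DV^\top=M_1\bar DM_1^\top$, the min-max principle gives $\bar d_j/2\le\hat d_j\le2\bar d_j$ for all $j$.

\begin{lemma}\label{lem:local}
For $w\in\mathcal W$ put
\[
v=Vw,\quad v'=V^{-\top}w,\quad a'=D^{-1/2}vv'^\top P,\quad b'=D^{-1/2}v'v^\top Y .
\]
On $\mathcal G$ we have $|\Theta^{-1}v|+|\Theta^{-1}v'|\le C$. Moreover, the Frobenius product of either of $a',b'$ with any of $a,b,a',b'$ is at most $Ct$ in absolute value.
\end{lemma}

\begin{proof}
By the symmetry between $P$ and $Y$, it is enough to treat $v$ and $a'$.

The vector $x=M_2^\top v$ has bounded norm. By \eqref{eq:PY}, $x^\top\bar Dx=|Y^\top v|^2=w^\top\hat Dw\le2\bar d_k$. So $|\Theta^{-1}x|\le C$ by \eqref{eq:weight}. Conjugation by $\Theta$ multiplies a block at distance $j$ from the diagonal by at most $2^{j/4}$. Lemma~\ref{lem:tri} then gives
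\[
\|\Theta^{-1}M_2^\top\Theta-I\|\le C\err\sum_{j\ge0}2^{j/4-j/3}\le\tfrac12 .
\]
Hence $|\Theta^{-1}v|\le2|\Theta^{-1}x|\le C$.

Next, $v=PU_1\hat D^{-1/2}w$ and $P^\top v'=U_1\hat D^{1/2}w$. Therefore $a'=\lambda\,a\xi_1\xi_2^\top$, where $\xi_1,\xi_2$ are unit vectors in the span of columns $k,\dots,n$ of $U_1$. The scalar $\lambda=|\hat D^{-1/2}w|\,|\hat D^{1/2}w|$ is at most $4$, because $w$ lives in one octave.

Let $\xi$ be any unit vector in that span. Then $|P\xi|^2\le C\bar d_k=Cd_kt$. As $\xi$ is in the row space of $P$, we can write $\xi=Q_1^\top x$ with $|x|=1$, and $x^\top\bar Dx=|M_1^{-1}P\xi|^2\le C\bar d_k$. By \eqref{eq:weight}, $|\Theta^{-1}x|\le C$. So \eqref{eq:good} gives
\[
|\Theta a\xi|+|\Theta b\xi|\le C\sqrt t .
\]
Apply \eqref{eq:weight} once more, to the vector $a\xi$, using $(a\xi)^\top D(a\xi)=|P\xi|^2$. This gives $|\Theta^{-1}a\xi|\le C\sqrt t$. Consequently $\|a'\|_F\le C\sqrt t$ and
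\[
|\langle b,a'\rangle|=\lambda\,|(\Theta b\xi_2)^\top(\Theta^{-1}a\xi_1)|\le Ct .
\]
The same argument bounds $\langle a,a'\rangle$, and Cauchy--Schwarz bounds $\langle a',b'\rangle$.
\end{proof}

Let $H=\sigma ww^\top\in\mathcal H$ and $f_{\pm H}=\Psi\circ\Phi_{\pm H}-\Psi$. We have
\[
A:=Ve^HV^{-1}=I+(e^\sigma-1)vv'^\top,
\]
and $\Phi_{\pm H}$ sends $(a,b)$ to $\big(a+(e^{\mp\sigma}-1)a',\ b+(e^{\pm\sigma}-1)b'\big)$. In the sum $f_H+f_{-H}$, every product of Lemma~\ref{lem:local} has a coefficient $O(\sigma^2/(1-\rho^2))$. Thus $f_H+f_{-H}\le C\sigma^2t/(1-\rho^2)$ on $\mathcal G$.

Since $\Phi_{-H}$ preserves volume, $\E e^{-f_{-H}}=1$, and so $\Prob(f_{-H}<-5)<0.01$. Outside an event of probability $0.01$, we therefore have on $\mathcal G$
\begin{equation}\label{eq:likcost}
f_H\le5+C\sigma^2t/(1-\rho^2).
\end{equation}

\subsection{Cost of a move for the prior}

We need a prior for which right multiplication by $A$ costs $\sigma^2t$, which may be much less than $\sigma^2n$. We build it scale by scale.

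Let $G_l\simeq GL(n_l)$ be the group of matrices that act on the coordinates in $I_l$ and are the identity on the others. Put $\nu_l=40n_l$. Draw $g_l\in G_l$, independently of each other and of $Z$, with density
\[
\pi_l(g_l)\propto|\det g_l|^{\nu_l}\exp\big(-\nu_l\|g_l\|_F^2/2\big)
\]
with respect to Haar measure. On $I_l$, the matrix $\nu_lg_l^\top g_l$ is standard Wishart with $\nu_l$ degrees of freedom. Write
\[
\mathbf g=(g_0,\dots,g_{l_*}),\qquad \pi=\textstyle\prod_l\pi_l,\qquad h_l=g_l\cdots g_0,\qquad h_{-1}=I,\qquad g=h_{l_*}.
\]

A standard $m\times m$ Wishart matrix $S$ with $\nu$ degrees of freedom satisfies $\E S=\nu I$, $\E S^{-1}=I/(\nu-m-1)$ and
\[
\E[SXS^{-1}]=\frac{\nu X-X^\top-(\tr X)I}{\nu-m-1}
\]
\cite[Ch.~3]{GN}. The last identity follows from the second, since Gaussian integration by parts turns its left side into $\E[\nu XS^{-1}-S^{-1}X^\top-(\tr X)S^{-1}]$. Split any $n\times n$ matrix $X$ into four blocks according to $I_l$ and its complement. These identities, applied to $\|g_lXg_l^{-1}\|_F^2=\tr\big(X^\top g_l^\top g_lX(g_l^\top g_l)^{-1}\big)$, give
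\begin{equation}\label{eq:conj}
\E\|g_lXg_l^{-1}\|_F^2\le\frac{\nu_l+1}{\nu_l-n_l-1}\|X\|_F^2\le2^{1/8}\|X\|_F^2 .
\end{equation}

Fix $Z\in\mathcal G$ and $H\in\mathcal H$. Define $A_l\in G_l$ like $A$, but with $v$ and $v'$ replaced by their restrictions to $I_l$. Thus $A_{-1}=I$ and $A_{l_*}=A$. Put $X_l=A_lA_{l-1}^{-1}-I$. By Lemma~\ref{lem:local},
\[
\|X_l\|_F\le C\sigma2^{-l/4}\le\tfrac12 .
\]
Define $\mathbf g'$ by
\[
g_l'=(h_lA_l)(h_{l-1}A_{l-1})^{-1}=g_l\,\big(I+h_{l-1}X_lh_{l-1}^{-1}\big).
\]
The product $g_{l_*}'\cdots g_0'$ equals $gA$. Each $g_l$ is multiplied on the right by an element of $G_l$ that depends only on the earlier factors. So $\mathbf g\mapsto\mathbf g'$ is a bijection that preserves the product Haar measure.

Let $\Delta_H=\log\pi(\mathbf g)-\log\pi(\mathbf g')$, and take expectations over $\mathbf g$ only. Since $\E g_l^\top g_l=I$,
\[
\E\Delta_H=\sum_l\nu_l\Big[\tfrac12\E\|h_{l-1}X_lh_{l-1}^{-1}\|_F^2+\tr X_l-\log\det(I+X_l)\Big].
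\]
We have $\tr X-\log\det(I+X)\le\|X\|_F^2$ when $\|X\|_F\le1/2$. With \eqref{eq:growth} and \eqref{eq:conj}, this yields
\[
\E\Delta_H\le C\sum_l(2^{l/8}t)\,2^{l/8}\,\sigma^22^{-l/2}\le C\sigma^2t .
\]
Also $\E e^{-\Delta_H}=1$, so the negative part of $\Delta_H$ has mean at most one. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:priorcost}
\Delta_H\le100+C\sigma^2t .
\end{equation}

\subsection{Packing}

\noindent\emph{Proof of Theorem~\ref{th:main}(ii).} Let the observed data be $g\cdot Z$. Given $g$, they come from a Kyle market with spectrum $d$ and $\Lambda=\rho\,gg^\top$. Define the event
\[
\mathcal S=\big\{(\mathbf g,Z):\ Z\in\mathcal G,\ \ \delta\big(\Xi(g\cdot Z),\rho\,gg^\top\big)<\epsilon/10\big\}.
\]
For $H\in\mathcal H$ put $\tau_H(\mathbf g,Z)=(\mathbf g',\Phi_HZ)$. This map is injective and preserves the product of Haar and Lebesgue measures. It also preserves the observed data, because $(gA)\cdot(A^{-1}\cdot Z)=g\cdot Z$.

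By \eqref{eq:packing}, $\sigma^2t/(1-\rho^2)\le CJ^2c_1^2(1+\log N)$. Given $J$, choose $c_1$ so small that the right sides of \eqref{eq:likcost} and \eqref{eq:priorcost} sum to at most $106+\log N$. Then
\begin{equation}\label{eq:mass}
\Prob(\tau_H\mathcal S)=\E\big[\mathbf 1_{\mathcal S}\,e^{-f_H-\Delta_H}\big]\ge\frac{\Prob(\mathcal S)-0.02}{e^{106}N}\,.
\end{equation}

We claim that the sets $\tau_H\mathcal S$ are disjoint. Suppose that $\tau_H(\mathbf g,Z)=\tau_{\tilde H}(\tilde{\mathbf g},\tilde Z)$, with both points in $\mathcal S$ and $H\ne\tilde H$. Write $V=V(Z)$ and $\tilde V=V(\tilde Z)$.

The two points have the same observed data. They therefore receive the same estimate, so $\delta(gg^\top,\tilde g\tilde g^\top)<\epsilon/5$, and they satisfy $gV=\tilde g\tilde V$. Since $gg^\top=(gV)(V^\top V)^{-1}(gV)^\top$, the invariances of $\delta$ give $\delta(V^\top V,\tilde V^\top\tilde V)<\epsilon/5$. As $V^\top V=I+O(\err)$, it follows that
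\[
\|\tilde V^\top\tilde V-V^\top V\|<\epsilon/2 .
\]
On the other hand, $\Phi_HZ=\Phi_{\tilde H}\tilde Z$ gives $\tilde V=Ve^{-H}e^{\tilde H}$. Hence
\[
\tilde V^\top\tilde V-V^\top V=2(\tilde H-H)+O\big(\err\,\|\tilde H-H\|\big).
\]
For small $\err_0$ this has norm at least $\|\tilde H-H\|\ge\epsilon/2$, a contradiction.

Summing \eqref{eq:mass} over the $JN$ moves gives $\Prob(\mathcal S)\le0.02+e^{106}/J$. Take $J\ge10e^{106}$. Under the prior, the error is then below $\epsilon/10$ with probability at most $0.12+\Prob(\mathcal G^c)<1/2$. The same must hold for some fixed $g$. \qed

\section{The regularised estimator}\label{app:ridge}

\noindent\emph{Proof of Proposition~\ref{prop:ridge}.} For positive semidefinite $S,W$ let $F_z(S,W)=S(WS+z^2I)^{-1}$. It equals $(W+z^2S^{-1})^{-1}$ when $S$ is invertible. By continuity, it increases with $S$ and decreases with $W$. We have
\begin{equation}\label{eq:ridgeint}
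\hat K_\theta=\frac2\pi\int_0^\infty F_z(\hat\Sigma,\hat\Omega)\,du,\qquad z^2=\theta^2+u^2 .
\end{equation}
The integrand transforms like $K$ under repackaging, and so does $\Omega^{-1}$. We may thus work in the balanced basis.

\paragraph{Completing the sample.} Apply Gram--Schmidt to the first $k$ rows of $a$ only. This gives $a=LQ+a^\perp$, where $L$ is $n\times k$ with entries as in (F1), $a^\perp Q^\top=0$, and the first $k$ rows of $a^\perp$ vanish. Let the subscripts $\le$ and $>$ denote the indices up to and after $k$. By (F3), outside an event of probability $2e^{-s}$,
\begin{equation}\label{eq:tail}
\|D_>^{1/2}a_>\|\le2\sqrt{d_kT},\qquad s_{\min}(L_\le)=s_{\min}(a_\le)\ge\sqrt T/4 .
\end{equation}
Keep $\bar d_j=d_jt_j$ for $j\le k$, and set $\bar d_j=4d_kT$ for $j>k$. Let $M$ have first $k$ columns $D^{1/2}L\bar D_\le^{-1/2}$, its other columns being those of the identity. The matrix $\tilde\Sigma=M\bar DM^\top/T$ then satisfies
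\[
\tilde\Sigma-4d_kI\preceq\hat\Sigma\preceq\tilde\Sigma .
\]

It also satisfies $\tilde\Sigma\succeq cD$. Indeed $Tx^\top\tilde\Sigma x=|u_1+u_2|^2+\omega^2$, where $u_1=L_\le^\top D_\le^{1/2}x_\le$, $u_2=L_>^\top D_>^{1/2}x_>$ and $\omega^2=4d_kT|x_>|^2$. By \eqref{eq:tail}, $|u_2|\le\omega$. The sum is therefore at least $\max(|u_1|^2/2,\omega^2)\ge cT\,x^\top Dx$.

Take as blocks the octaves intersected with $\{1,\dots,k\}$, together with the last block $\{k+1,\dots,n\}$. The former have size at most $2\eta^2T$, and $T/2\le t_j\le T$ on them. Applying (F2) with $u=s+2\log k$, as in Lemma~\ref{lem:tri}, bounds the corresponding blocks of $M-I$ by $C\eta\,2^{-(\alpha-\beta)/2}$. By (F3), the block in the last row and column $\beta$ has norm at most
\[
\sqrt{d_k}\,\big(\sqrt{r_k}+\sqrt{m_\beta}+\sqrt{2u}\big)\,\|\bar D_\beta^{-1/2}\|\le C\eta\sqrt{d_k/d_{k_\beta}}\,.
\]
These bounds are geometrically summable, so $\|M-I\|_*\le C\eta$ with probability at least $1-Ce^{-s}$.

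Construct $\tilde\Omega$ from $b$ in the same way. By Lemma~\ref{lem:stab} and \eqref{eq:balance},
\[
\tilde\Sigma=V\tilde DV^\top,\qquad\tilde\Omega=V^{-\top}\tilde DV^{-1},\qquad\|VV^\top-I\|\le C\eta,
\]
with $\tilde D$ positive and diagonal. Both $S=V^{-1}\hat\Sigma V^{-\top}$ and $W=V^\top\hat\Omega V$ lie between $\tilde D-\mu I$ and $\tilde D$, where $\mu=8d_k\le8\eta\theta\le\theta/2$. The matrix $V^{-1}\hat K_\theta V^{-\top}$ is given by \eqref{eq:ridgeint} with integrand $F_z(S,W)$.

\paragraph{Upper bound.} Since $\tilde D+z^2\tilde D^{-1}\succeq2\theta I$,
\[
F_z(S,W)\preceq(\tilde D-\mu I+z^2\tilde D^{-1})^{-1}\preceq(1+C\eta)(\tilde D+z^2\tilde D^{-1})^{-1}.
\]
Integrating gives $V^{-1}\hat K_\theta V^{-\top}\preceq(1+C\eta)\tilde D(\tilde D^2+\theta^2I)^{-1/2}$. Hence $\hat K_\theta\preceq(1+C\eta)I$.

\paragraph{Lower bound.} We have
\[
F_z(S,W)\succeq F_z(S,\tilde D)=\tilde D^{-1}-z^2\tilde D^{-1}(S+z^2\tilde D^{-1})^{-1}\tilde D^{-1}.
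\]
The right side decreases if $S$ is replaced by $\tilde D-\mu I$, because $\tilde D-\mu I+z^2\tilde D^{-1}$ is still positive definite. Integrating gives $V^{-1}\hat K_\theta V^{-\top}\succeq\varphi(\tilde D)$, where
\[
\varphi(x)=\frac{x-\mu}{\sqrt{x(x-\mu)+\theta^2}}\,.
\]
For $x\ge\mu$ we have $\varphi(x)\ge(x-\mu)/(x+\theta)$, and for $0<x<\mu$ we have $\varphi(x)\ge-1$. In both cases $\varphi(x)\ge1-2\theta/x$. Therefore
\[
\hat K_\theta\succeq VV^\top-2\theta\,\tilde\Omega^{-1}\succeq(1-C\eta)I-C\theta D^{-1},
\]
which is the claim in the balanced basis. \qed

\end{document}
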